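\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,bbm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{pf}{\par\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}

\begin{document}
\title{Efficient tests for trend from partial ties alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Mann-Kendall test has been extended by treating two observations as tied when they differ by at most a level of relevant difference $d$. This gains power for some error distributions and loses power for others. We study what can be achieved against contiguous trends by any test that sees only which differences are relevant, and their signs. The errors have finite Fisher information and are supported on an interval longer than $2d$. We construct an exact permutation test of this kind that is never asymptotically less efficient than the classical Mann-Kendall test. It is strictly more efficient unless the errors are logistic up to a periodic distortion, and it cannot be improved further. A second exact test attains the Neyman-Pearson bound of the full data simultaneously for all densities with a regular upper tail, however large $d$ is. Its growth condition on the tail is sharp. Neither result is possible with ranks. When several levels are used, a single test can be efficient for every density in the model if and only if two of the levels have an irrational ratio.
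\end{abstract}

\section{Introduction}

\subsection{Trend tests and relevant differences}
Monitoring data, such as annual figures on blood donation or repeated blood pressure readings, often contain differences that are too small to be trusted or to matter. The trend test of \citet{mann} gives such a difference the same weight as a large one. \citet{ncj} therefore fix a \textit{level of relevant difference (LRD)} $d>0$ and base their extended Mann-Kendall test on
\[
S_{\rm ex}=\sum_{i<j}\chi_{ij}(d),\qquad \chi_{ij}(d)={\rm sign}(X_j-X_i)\ind{|X_j-X_i|>d}.
\]
The resulting ties are not transitive and are called \textit{partial ties}. The same comparisons are used for two samples in clinical trials \citep{buyse}.

\citet{ncj} found that ignoring small differences can increase the asymptotic power. For normal errors their calculations give an efficiency relative to least squares of $0.997$ at $d=1.34\sigma$, compared with $0.955$ at $d=0$. The gain is fragile, however. At $d=2\sigma$ the efficiency is $0.947$, and for logistic errors every $d>0$ loses power. They conclude that an $LRD$ is useful to someone who understands the error distribution well. We show that this knowledge is asymptotically unnecessary, because what is needed can be learned from the partial ties themselves.

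\subsection{Power of the Mann-Kendall test}\label{sec:model}
We fix a finite nonempty set $D$ of positive levels, with largest element $d^*$. The main case is $D=\{d\}$. Let $\cF$ be the set of absolutely continuous densities $f$ on $\R$ such that $I(f)=\int f'^2/f<\infty$ and $\{f>0\}$ is an interval $(x_-,x_+)$, possibly unbounded, of length greater than $2d^*$. Some condition on the length is needed, since on a short support all observations are tied. As $\int|f'|\le I(f)^{1/2}$, each $f\in\cF$ is bounded and vanishes at infinity.

The alternative $(\theta,f)$ is
\[
X_i=\theta c_i+Z_i,\qquad i=1,\dots,n,
\]
where $\theta>0$ and the $Z_i$ are iid with density $f$ and distribution function $F$. The null hypothesis $H_0$ corresponds to $\theta=0$. The known constants $c_i=c_{ni}$ satisfy $\sum c_i=0$, $\sum c_i^2=1$ and $\max|c_i|\to0$. In statements about Mann-Kendall tests we take the linear trend $c_i\propto i-(n+1)/2$. Other choices give, for instance, the two-sample problem. All tests are one-sided at level $\alpha\in(0,1)$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

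Let $\cH$ be the space of functions in $L^2(0,1)$ with integral zero. The optimal score function
\[
J_f=-(f'/f)\circ F^{-1}
\]
belongs to $\cH$, and $\|J_f\|^2=I(f)$. Put $U_i=F(X_i)$ and $\Delta_n(J)=\sum_i c_iJ(U_i)$ for $J\in\cH$. We use the following standard facts \citep{hss,vdv}. Under $H_0$ the variables $\Delta_n(J)$ are jointly asymptotically normal, with mean zero and covariances given by the inner product. The log likelihood ratio of $(\theta,f)$ is $\theta\Delta_n(J_f)-\theta^2I(f)/2+o_p(1)$, so these alternatives are contiguous. If $(Y_n,\Delta_n(J_f))$ converges in distribution to $(Y,\xi)$ under $H_0$, then Le Cam's third lemma gives
\begin{equation}\label{eq:lecam}
\E_{\theta,f}\,b(Y_n)\to\E\left(b(Y)e^{\theta\xi-\theta^2I(f)/2}\right)\qquad\text{for bounded continuous }b.
\end{equation}

A test has \textit{efficacy} $e$ at $f$ if its power against $(\theta,f)$ tends to $\Phi(\theta e-z_\alpha)$ for all $\theta>0$. The Pitman efficiency of one test relative to another is the squared ratio of their efficacies. The Neyman-Pearson test, which knows $f$ and sees all the data, has efficacy $\|J_f\|$. A test with this efficacy is \textit{efficient at} $f$.

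The linear rank test with score function $K\in\cH$ has efficacy
\begin{equation}\label{eq:eff}
\ip{K}{J_f}/\|K\|.
\end{equation}
In our notation, Theorem 2.2 of \citet{ncj} says that the extended Mann-Kendall test has efficacy \eqref{eq:eff} with $K=K_{f,d}$, where
\[
K_{f,d}(F(x))=F(x+d)+F(x-d)-1,\qquad x_-<x<x_+.
\]
For the classical test one may take $K=J_0$, where $J_0(t)=\sqrt{12}\,(t-\frac12)$.

\subsection{Adaptive tests and semiorders}
\citet{cs} proved that the normal scores test is never less efficient than Student's test. No rank test improves on the Mann-Kendall test in this uniform sense (see Section \ref{sec:limit}). Procedures that are efficient for all $f$ do exist. They go back to \citet{stein} and \citet{hajek}, and were developed by \citet{eeden}, \citet{beran} and \citet{eplett}. They estimate $J_f$ from the numerical values of the observations, and so use the small differences that an $LRD$ is meant to discard. \citet{bnr} estimate scores from ranks alone, but under fixed alternatives.

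The relation $X_j>X_i+d$ is a semiorder, and it induces an ordinary weak ordering of the observations \citep{luce}. \citet{janson} showed that the limit of a sequence of semiorders is determined by the distribution of the number of predecessors. In psychophysics, \citet{le} related scales built from just noticeable differences to Abel's functional equation, whose solutions are unique only up to a periodic distortion. We use these ideas below. That a threshold brings a notion of scale into a rank test has been remarked by \citet{debacker}. We know of no earlier optimality theory for tests based on such comparisons.

\subsection{Introducing tests based on the pattern of partial ties}
We call the array $(\chi_{ij}(d):1\le i,j\le n,\ d\in D)$ the \textit{pattern} of the sample. A \textit{$D$-test} is a sequence of possibly randomized tests that depend only on the pattern and have asymptotic level at most $\alpha$ for each $f\in\cF$. The tests that we construct have size exactly $\alpha$ for every $n$ and every iid distribution. They use only the counts
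\[
u_{i,d}=\#\{j:X_i>X_j+d\},\qquad v_{i,d}=\#\{j:X_i<X_j-d\},
\]
which \citet{ncj} introduced to estimate the variance of $S_{\rm ex}$.

Table \ref{T1} gives these counts for their blood pressure example. The value $95.2$ is tied with both of its neighbours, yet $u_{i,d}-v_{i,d}$ puts the three in the right order. In large samples the pattern recovers the relative ranks with vanishing error. It also shows how many observations lie within distance $d$ of each point, which ranks do not.

\begin{table}[h]
\caption{Ordered blood pressure values and their counts for $d=0.6$.}\label{T1}
\centering
\begin{tabular}{lcccccccccc}
\hline
$X_i$&90.9&92.8&94.9&95.2&95.8&98.6&98.7&99&100.7&101.5\\
\hline
$u_{i,d}$&0&1&2&2&3&5&5&5&8&9\\
$v_{i,d}$&9&8&6&5&5&2&2&2&1&0\\
$u_{i,d}-v_{i,d}$&$-9$&$-7$&$-4$&$-3$&$-2$&3&3&3&7&9\\
\hline
\end{tabular}
\end{table}

Our three main results say what this additional information is worth.
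\begin{enumerate}
\item For every $D$, an explicit $D$-test is at least as efficient as the classical Mann-Kendall test at every $f\in\cF$. It is strictly better outside an explicit exceptional family, and no $D$-test improves on it. The construction also applies to the extended test and to every linear rank test with nondecreasing scores (Theorem \ref{thm:dom}).
\item A $D$-test that is efficient at every $f\in\cF$ exists if and only if two elements of $D$ have an irrational ratio (Theorem \ref{thm:irr}).
\item A single $LRD$, of any size, suffices for efficiency at all densities with a regular upper tail. These include the normal, logistic, Laplace, Student, lognormal and Gumbel densities. The result fails once doubly exponential tails are allowed (Theorem \ref{thm:tail}).
\end{enumerate}
Section 2 describes the information in the pattern and how to estimate it. Section 3 proves the three theorems. Section 4 concerns the choice of $d$ and normal errors, and Section 5 closes with a discussion.

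\section{Properties of the pattern of partial ties}

\subsection{Densities with the same pattern}
Let $\cA_D$ be the space of locally absolutely continuous functions $p:\R\to\R$ that have a locally square integrable derivative and have every $d\in D$ as a period. Call $D$ \textit{commensurable} if all ratios of its elements are rational. Then $D$ generates an additive group $\delta\mathbb Z$ with $\delta>0$, and $\cA_D=\cA_{\{\delta\}}$. Otherwise $D$ generates a dense group, and $\cA_D$ consists of the constants.

For $f\in\cF$ and $p\in\cA_D$ define
\[
J_{f,p}=-\frac{(pf)'}{f}\circ F^{-1},\qquad V_f=\{J_{f,p}:p\in\cA_D\}.
\]
We have $\sum_{k\in\mathbb Z}f(x+kd)\le 1/d+\int|f'|$, so $\int p'^2f<\infty$. Hence $J_{f,p}\in\cH$. For $J\in\cH$ write $h_J(t)=-\int_0^tJ$. Then
\begin{equation}\label{eq:h}
h_J(0)=h_J(1)=0,\qquad |h_J(t)-h_J(t')|\le|t-t'|^{1/2}\|J\|,\qquad h_{J_{f,p}}\circ F=pf.
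\end{equation}

Suppose that $p\in\cA_D$ is positive and is scaled so that $1/p$ has mean $1$ over a period. Then $\psi(x)=\int_0^x1/p$ is an increasing diffeomorphism of $\R$, and $\psi(x+d)=\psi(x)+d$ for $d\in D$. We call the density $f_p$ of $\psi(Z_1)$ a \textit{twin} of $f$. The choice $p=1$ gives $f$ itself.

The key to our tests is that $V_f$ is the solution space of a linear equation whose coefficients are visible in the pattern. Define the bounded operator $L=(L_d)_{d\in D}:\cH\to L^2(0,1)^D$ by
\[
(L_dJ)(t)=\E\left(\ind{F(Z_1)\le t}\,h_J(F(Z_1+d))-\ind{F(Z_1-d)\le t}\,h_J(F(Z_1-d))\right).
\]

\begin{lem}\label{lem:ker}
Let $f\in\cF$.
\begin{enumerate}
\item[(a)] The kernel of $L$ is $V_f$. In particular, $V_f$ is closed.
\item[(b)] Every twin $g=f_p$ belongs to $\cF$ and satisfies $J_g=J_{f,p}$, $V_g=V_f$ and $K_{g,d}=K_{f,d}$ for $d\in D$. Under $H_0$, the joint law of the pattern and $(U_1,\dots,U_n)$ is the same for $g$ as for $f$.
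\end{enumerate}
\end{lem}
\begin{pf}
(a) Let $J\in\cH$ and $q=h_J\circ F$. For $x\in(x_-,x_+)$,
\[
(L_dJ)(F(x))=\int_{-\infty}^x\{q(z+d)f(z)-q(z)f(z+d)\}\,dz.
\]
Both $q$ and $f$ are continuous and vanish outside $(x_-,x_+)$. Therefore $LJ=0$ if and only if $p=q/f$ satisfies $p(x+d)=p(x)$ on $(x_-,x_+-d)$ for all $d\in D$. By \eqref{eq:h} this holds when $J\in V_f$.

Conversely, suppose that it holds, and extend $p$ to $\R$ with period $d^*$. For $d\in D$, the function $p(\cdot+d)-p$ has period $d^*$ and vanishes on $(x_-,x_+-d)$. This interval is longer than $d^*$, so the function vanishes everywhere. Moreover, $f'$ and $q'=-(J\circ F)f$ are square integrable, and $f$ is bounded away from zero on compact subsets of $(x_-,x_+)$. Hence $p\in\cA_D$ and $J=J_{f,p}$.

(b) Let $G$ be the distribution function of $g$. Then $G\circ\psi=F$, $g\circ\psi=pf$ and $g'\circ\psi=p\,(pf)'$. This gives $J_g=J_{f,p}$ and $I(g)<\infty$. As $\psi$ commutes with translation by $d^*$, the interval $\{g>0\}$ is longer than $2d^*$. Next, $G(\psi(x)\pm d)=F(x\pm d)$ for $d\in D$. So $K_{g,d}=K_{f,d}$, and the operator $L$ is the same for $g$ as for $f$, whence $V_g=V_f$. Finally, $\psi(x)>\psi(y)+d$ if and only if $x>y+d$. The samples $(Z_i)$ and $(\psi(Z_i))$ thus have the same pattern and the same $U_i$.
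\end{pf}

\subsection{Estimating the operator $L$}
Let $\ell_{1,d}\le\dots\le\ell_{n,d}$ be the ordered values of $u_{i,d}/n$, and let $r_{1,d}\le\dots\le r_{n,d}$ be the ordered values of $1-v_{i,d}/n$. Define $\hat L=(\hat L_d)_{d\in D}$ by
\[
(\hat L_dJ)(t)=\frac1n\sum_{k=1}^n\left(\ind{k/n\le t}\,h_J(r_{k,d})-\ind{\ell_{k,d}\le t}\,h_J(\ell_{k,d})\right).
\]
Let $\cH_n\subset\cH$ consist of the functions that are constant on each cell $((k-1)/n,k/n]$. The orthogonal projection $A_n$ on $\cH_n$ averages over cells, and $A_nJ\to J$ for every $J\in\cH$. Since $\hat L$ evaluates $h_J$ only at multiples of $1/n$, we have $\hat L=\hat LA_n$. Thus each $\hat L_d$ is in effect an $n\times n$ matrix.

We write $\mathbb F_n$ for the empirical distribution function and put $\epsilon_n=\sup|\mathbb F_n-F|$. Under $H_0$, $\epsilon_n=O_p(n^{-1/2})$.

\begin{lem}\label{lem:L}
Under $H_0$ with $f\in\cF$, we have $\|\hat L-L\|=O_p(n^{-1/4})$ in operator norm.
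\end{lem}
\begin{pf}
For $s,r\in[0,1]$ let $\Lambda(s,r)$ be the operator $J\mapsto\ind{s\le\,\cdot\,}h_J(r)$. By \eqref{eq:h} its Hilbert-Schmidt norm is at most $1$, and
\[
\|\Lambda(s,r)-\Lambda(s',r')\|\le|s-s'|^{1/2}+|r-r'|^{1/2}.
\]
The operators
\[
Y_i=\Lambda(F(X_i),F(X_i+d))-\Lambda(F(X_i-d),F(X_i-d))
\]
are iid with mean $L_d$. Their average $\bar Y$ therefore satisfies $\E\|\bar Y-L_d\|_{\rm HS}^2\le4/n$. In terms of the order statistics,
\begin{equation}\label{eq:counts}
k/n=\mathbb F_n(X_{(k)}),\qquad r_{k,d}=\mathbb F_n(X_{(k)}+d),\qquad \ell_{k,d}=\mathbb F_n((X_{(k)}-d)-).
\end{equation}
Hence $\|\hat L_d-\bar Y\|\le4\epsilon_n^{1/2}$.
\end{pf}

\subsection{Distribution of the test statistic}
Put $w_i=\sum_{d\in D}(u_{i,d}-v_{i,d})$. We rank the observations by $w_i$ and average the scores over equal values. That is, for $J\in L^2(0,1)$ we set
\[
B_i=\left(\frac{\#\{j:w_j<w_i\}}n,\ \frac{\#\{j:w_j\le w_i\}}n\right],\qquad a_i(J)=\frac1{|B_i|}\int_{B_i}J.
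\]
Let $\hat J\in\cH$ be any function computed from the ordered counts $\ell_{k,d}$ and $r_{k,d}$. The \textit{test with scores} $\hat J$ rejects for large values of
\[
T=\sum_{i=1}^nc_i\,a_i(\hat J).
\]
Its critical value is the upper $\alpha$-quantile of $T^\pi=\sum_ic_{\pi(i)}a_i(\hat J)$ for a uniform random permutation $\pi$, with randomization at the boundary.

\begin{lem}\label{lem:T}
The test with scores $\hat J$ depends only on the pattern and has size exactly $\alpha$ for iid observations. Suppose that under $H_0$ with $f\in\cF$ we have $\|\hat J-J\|\to0$ in probability, where $J\ne0$ is nonrandom. Then the test has efficacy $\ip{J}{J_f}/\|J\|$ at $f$.
\end{lem}
\begin{pf}
Permuting the data leaves $\hat J$ unchanged and permutes the $a_i(\hat J)$. These are therefore exchangeable for iid data, which proves the first claim.

We now work under $H_0$ with density $f$. The function $W=\sum_{d\in D}K_{f,d}$ is bounded and continuous on $(0,1)$. It is strictly increasing, because for $x\in(x_-,x_+)$ at least one of $x\pm d$ lies in $(x_-,x_+)$. Its inverse is thus uniformly continuous. Since $|w_i/n-W(U_i)|\le2|D|\epsilon_n$, it follows that
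\[
\max\{|U_i-U_j|:w_i=w_j\}=o_p(1).
\]
Also, $w_i$ is nondecreasing in $X_i$. So $B_i$ is the union of the cells $((R_j-1)/n,R_j/n]$ with $w_j=w_i$, where $R_j$ is the rank of $X_j$. As $|R_j/n-U_j|\le\epsilon_n$, we obtain $\max_i\sup_{t\in B_i}|t-U_i|=o_p(1)$.

For a vector $b$ write $|b|_n^2=n^{-1}\sum b_i^2$. Jensen's inequality gives $|a(J')|_n\le\|J'\|$ for every $J'\in L^2(0,1)$. Take $b_i=a_i(\hat J)-J(U_i)$. For any continuous $\tilde J$ on $[0,1]$,
\[
|b|_n\le\|\hat J-\tilde J\|+|a(\tilde J)-\tilde J(U)|_n+|\tilde J(U)-J(U)|_n=2\|J-\tilde J\|+o_p(1).
\]
Hence $|b|_n=o_p(1)$. Given the data, $\sum c_{\pi(i)}b_i$ has mean zero and variance $(n-1)^{-1}\sum(b_i-\bar b)^2$, so it is $o_p(1)$. By exchangeability, $\sum c_ib_i$ has the same unconditional distribution. Therefore
\[
T=\Delta_n(J)+o_p(1),\qquad T^\pi=\sum_ic_{\pi(i)}J(U_i)+o_p(1).
\]

If $\pi'$ is an independent copy of $\pi$, then $\E(\sum c_{\pi(i)}c_{\pi'(i)})^2=1/(n-1)$. Lindeberg's theorem, applied given $(\pi,\pi')$, shows that $(T^\pi,T^{\pi'})$ converges to a pair of independent $N(0,\|J\|^2)$ variables. By the theorem of \citet{hoeffding}, such convergence implies that the permutation distribution converges in probability to $N(0,\|J\|^2)$. The critical value thus tends in probability to $z_\alpha\|J\|$, and by contiguity it also does so under $(\theta,f)$. By \eqref{eq:lecam}, the limiting distribution of $T$ under $(\theta,f)$ is $N(\theta\ip{J}{J_f},\|J\|^2)$.
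\end{pf}

\subsection{Limits of power functions}\label{sec:limit}
Our impossibility results come from the next lemma. It adapts the asymptotic representation of tests \citep[Chapter 15]{vdv} to a whole family of twins.

\begin{lem}\label{lem:Q}
Let $(\varphi_n)$ be a $D$-test and $f\in\cF$. Every subsequence has a further subsequence for which there is a function $Q:\cH\to[0,1]$ with $Q(0)\le\alpha$ and the following properties.
\begin{enumerate}
\item[(a)] For every twin $g$ of $f$ and every $\theta>0$, the power against $(\theta,g)$ tends to $Q(\theta J_g)$.
\item[(b)] If $J_m\to J$ weakly, then $Q(J_m)\to Q(J)$.
\item[(c)] If $\|J^\circ\|=1$ and $Q(J^\circ)\ge\Phi(1-z_\alpha)$, then $Q(J)=\Phi(\ip{J^\circ}{J}-z_\alpha)$ for all $J\in\cH$.
\end{enumerate}
\end{lem}
\begin{pf}
Let $(e_k)$ be an orthonormal basis of $\cH$. Under $H_0$ with density $f$, the sequence $(\varphi_n,\Delta_n(e_1),\Delta_n(e_2),\dots)$ is tight. Along a further subsequence it converges in distribution to $(\varphi,\xi_1,\xi_2,\dots)$, where the $\xi_k$ are iid standard normal, $0\le\varphi\le1$ and $\E\varphi\le\alpha$. Define
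\[
\xi(J)=\sum_k\ip{J}{e_k}\xi_k,\qquad \mathcal E(J)=e^{\xi(J)-\|J\|^2/2},\qquad Q(J)=\E(\varphi\,\mathcal E(J)).
\]
The map $\Delta_n$ is linear and $\E\Delta_n(J)^2=\|J\|^2$. Approximation by finite sums therefore shows that $(\varphi_n,\Delta_n(J))$ converges to $(\varphi,\xi(J))$ for every $J$. By Lemma \ref{lem:ker}(b), the same holds under $H_0$ with any twin $g$. Applying \eqref{eq:lecam} to $g$ gives (a).

We have $\E(\mathcal E(J)\mathcal E(J'))=e^{\ip{J}{J'}}$. If $J_m\to J$ weakly, then $\mathcal E(J_m)$ is bounded in $L^2$, and its inner product with each $\mathcal E(J')$ converges to that of $\mathcal E(J)$. Hence $\mathcal E(J_m)\to\mathcal E(J)$ weakly in the closed span of these variables, and so weakly in $L^2$. This gives (b).

For (c), put $\varphi^\circ=\ind{\xi(J^\circ)>z_\alpha}$ and $k=e^{z_\alpha-1/2}$. The variable $(\varphi^\circ-\varphi)(\mathcal E(J^\circ)-k)$ is nonnegative, and its expectation is
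\[
\Phi(1-z_\alpha)-Q(J^\circ)-k(\alpha-Q(0))\le0.
\]
So $\varphi=\varphi^\circ$ almost surely, and the formula follows.
\end{pf}

For a rank test the same proof works with the twins replaced by all densities in $\cF$, since the null law of the ranks and the $U_i$ does not depend on $f$. The classical Mann-Kendall test is efficient at the logistic density. By (c), a rank test that matches it there has the same limiting power at every other density. Similarly, no rank test is efficient at both the normal and the logistic density.

\section{Power of tests based on partial ties}

\subsection{Improving on the Mann-Kendall test}
We start from a test with efficacy \eqref{eq:eff} and an approximation $K_n\in\cH_n$ of its score function. Two cases are allowed.
\begin{itemize}
\item $K$ is a fixed nonzero nondecreasing element of $\cH$, such as $J_0$, and $K_n=A_nK$.
\item $K=K_{f,d}$ for some $d\in D$, and $K_n$ equals $\ell_{k,d}+r_{k,d}-1$ on the $k$th cell.
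\end{itemize}
Choose $\kappa_n\to\infty$ with $\kappa_n=o(n^{1/2})$. The \textit{projected test} is the test with scores
\begin{equation}\label{eq:proj}
\hat J=({\rm Id}+\kappa_n\hat L^*\hat L)^{-1}K_n.
\end{equation}
Since $\hat L=\hat LA_n$, we have $\hat J\in\cH_n$, and computing it amounts to solving one linear system of size $n$. Formula \eqref{eq:proj} is a Tikhonov regularization \citep{engl} of the orthogonal projection $\Pi_f$ on $V_f$. Projection removes a part of the statistic that adds variance and carries no signal.

\begin{thm}\label{thm:dom}
The projected test is a $D$-test of exact size $\alpha$. For every $f\in\cF$ the following hold.
\begin{enumerate}
\item[(a)] Its efficacy is $\ip{K}{J_f}/\|\Pi_fK\|>0$. Its Pitman efficiency relative to the original test is thus
\[
\|K\|^2/\|\Pi_fK\|^2\ge1.
\]
\item[(b)] For the classical Mann-Kendall test, $K=J_0$, the inequality is strict if and only if $f$ has no logistic twin.
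\item[(c)] Suppose that the lower limit of the power of some $D$-test is at least the limiting power of the projected test, for all $\theta>0$ and all twins of $f$. Then the two tests have the same limiting power at all these alternatives.
\end{enumerate}
\end{thm}
\begin{pf}
(a) If $h_J\ge0$, then
\begin{equation}\label{eq:parts}
\ip{K}{J}=\int_{(0,1)}h_J\,dK\ge0.
\end{equation}
For bounded $K$ this is integration by parts, and the general case follows by truncating $K$ and using monotone convergence. Since $h_{J_f}>0$ on $(0,1)$ and $J_f\in V_f$, we get
\[
\ip{\Pi_fK}{J_f}=\ip{K}{J_f}>0.
\]
In particular $\Pi_fK\ne0$. By Lemma \ref{lem:T}, it remains to show that $\hat J\to\Pi_fK$ in probability under $H_0$.

We have $K_n\to K$ in probability. For $K=K_{f,d}$ this follows from \eqref{eq:counts} and the uniform continuity of $K_{f,d}$. Put $\Gamma_n=({\rm Id}+\kappa_n\hat L^*\hat L)^{-1}$. Then $\|\Gamma_n\|\le1$, and $\Gamma_nJ$ minimizes $\|J'-J\|^2+\kappa_n\|\hat LJ'\|^2$ over $J'\in\cH$. If $J\in V_f$, then $LJ=0$. Comparing with $J'=J$ and using Lemma \ref{lem:L},
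\[
\|\Gamma_nJ-J\|^2\le\kappa_n\|\hat L-L\|^2\|J\|^2=o_p(1).
\]
Next, the spectral theorem gives $\|\Gamma_n\hat L^*\|\le\sup_{x\ge0}\sqrt x/(1+\kappa_nx)=1/(2\sqrt{\kappa_n})$. So for every $y\in L^2(0,1)^D$,
\[
\|\Gamma_nL^*y\|\le\left(\frac1{2\sqrt{\kappa_n}}+\|\hat L-L\|\right)\|y\|=o_p(1).
\]
By Lemma \ref{lem:ker}(a), the range of $L^*$ is dense in $V_f^\perp$. Hence $\Gamma_nJ\to\Pi_fJ$ in probability for every $J\in\cH$, and $\hat J=\Gamma_nK_n\to\Pi_fK$.

(b) Equality holds if and only if $J_0\in V_f$. We have $h_{J_0}(t)=\sqrt3\,t(1-t)$. If $J_0=J_{f,p}$, then $pf=\sqrt3\,F(1-F)$, so $p$ is positive on a full period and hence everywhere. After rescaling, $p$ defines a twin $g$ that is proportional to $G(1-G)$. Such a density is logistic. Conversely, if a twin $g$ is logistic, then $J_0$ is a multiple of $J_g\in V_f$.

(c) Write $\Pi_fK=J_{f,p}$. We have $\|J_{f,|p|}\|=\|J_{f,p}\|$, and \eqref{eq:parts} gives $\ip{K}{J_{f,|p|-p}}\ge0$. Thus $J_{f,|p|}$ is at least as close to $K$ as $J_{f,p}$. By uniqueness of the projection we may take $p\ge0$. Let $g_m$ be the twin defined by a multiple of $p+1/m$. Then
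\[
J_m:=J_{g_m}/\|J_{g_m}\|\ \to\ J^\circ:=\Pi_fK/\|\Pi_fK\|.
\]
By part (a) and Lemma \ref{lem:ker}(b), the limiting power of the projected test against $(\theta,g)$ is $\Phi(\ip{J^\circ}{\theta J_g}-z_\alpha)$ for every twin $g$.

Let $Q$ be any limit given by Lemma \ref{lem:Q} for the competing test. By assumption, $Q(J_m)\ge\Phi(\ip{J^\circ}{J_m}-z_\alpha)$. Letting $m\to\infty$ gives $Q(J^\circ)\ge\Phi(1-z_\alpha)$, and so $Q(J)=\Phi(\ip{J^\circ}{J}-z_\alpha)$ for all $J$. This limit does not depend on the subsequence, which proves (c).
\end{pf}

\subsection{Efficiency for all densities}
When $D$ is not commensurable, $f$ is its own only twin. This leads to a dichotomy.

\begin{thm}\label{thm:irr}
A $D$-test that is efficient at every $f\in\cF$ exists if and only if two elements of $D$ have an irrational ratio. In that case the projected test is such a test. If $D$ is commensurable, then the following hold for every $D$-test and every $f\in\cF$.
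\begin{enumerate}
\item[(a)] If the test is efficient at $f$, then at every twin $g\ne f$ it has efficacy $\ip{J_f}{J_g}/\|J_f\|<\|J_g\|$.
\item[(b)] For every $\eta>0$ there are $\theta>0$ and a twin $g$ with $\int|g-f|<\eta$, such that the lower limit of the power against $(\theta,g)$ is less than $\alpha+\eta$, while the limiting power of the Neyman-Pearson test exceeds $1-\eta$.
\end{enumerate}
\end{thm}
\begin{pf}
If some ratio is irrational, then $V_f=\R J_f$. So $\|\Pi_fK\|=\ip{K}{J_f}/\|J_f\|$, and Theorem \ref{thm:dom}(a) gives efficacy $\|J_f\|$. The converse follows from (b).

(a) Efficiency at $f$, used with $\theta=1/\|J_f\|$, shows that Lemma \ref{lem:Q}(c) applies to every limit $Q$ with $J^\circ=J_f/\|J_f\|$. This gives the stated efficacy at $g=f_p$. Equality in the Cauchy-Schwarz inequality would make $J_{f,p}$ a multiple of $J_f$. By \eqref{eq:h}, $p$ would then be constant, and $g=f$.

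(b) For $m\ge2$ let $g_m$ be the twin defined by
\[
p_m(x)=\left(1+m^{-1/2}\cos(2\pi mx/\delta)\right)^{-1}.
\]
Then $p_m\to1$ and the corresponding $\psi_m$ tends to the identity, both uniformly. Hence $g_m\to f$ pointwise, and in $L^1$ by Scheff\'e's lemma. On the other hand,
\[
p_m'(x)=m^{1/2}(2\pi/\delta)\,p_m(x)^2\sin(2\pi mx/\delta),
\]
and $\int\sin^2(2\pi mx/\delta)f(x)\,dx\to\frac12$ by the Riemann-Lebesgue lemma. Therefore
\[
\|J_{g_m}\|\ge\left(\int p_m'^2f\right)^{1/2}-\|J_f\|\sup p_m\to\infty.
\]
The unit vectors $J_m=J_{g_m}/\|J_{g_m}\|$ satisfy $h_{J_m}\circ F=p_mf/\|J_{g_m}\|\to0$ uniformly, so $J_m\to0$ weakly.

Fix a limit $Q$ from Lemma \ref{lem:Q}, and fix $\tau>0$ with $\Phi(\tau-z_\alpha)>1-\eta$. Then $Q(\tau J_m)\to Q(0)\le\alpha$. Take $g=g_m$ and $\theta=\tau/\|J_{g_m}\|$ for a large $m$.
\end{pf}

\subsection{Efficiency with a single $LRD$}
A twin differs from $f$ by an oscillation that continues with the same period throughout the tails. A weak condition on one tail rules this out. We say that $f\in\cF$ has a \textit{regular upper tail} if, on some half-line $[x_0,\infty)$, $f$ is positive and $\log f$ is either concave or convex, and if
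\begin{equation}\label{eq:growth}
\liminf_{x\to\infty}\frac1x\log\log\frac1{f(x)}=0.
\end{equation}
The body of the density may be skewed or multimodal, and no moments are required. Besides the examples in the introduction, the class contains all finite normal mixtures, and the gamma and Weibull densities with shape parameter above $2$.

The next lemma is in the spirit of the Bohr-Mollerup theorem, where convexity singles out one solution of a difference equation; see \citet{kuczma}. Monotonicity is understood up to null sets.

\begin{lem}\label{lem:rigid}
Let $f$ have a regular upper tail. If $J\in V_f$ is monotone on some interval $(t,1)$, then $J$ is a multiple of $J_f$.
\end{lem}
\begin{pf}
Write $J=J_{f,p}$, fix $d\in D$, and take a version of $s=-f'/f$ that is monotone on $(x_0,\infty)$. We have $J\circ F=ps-p'$. For all large integers $k$, the functions
\[
y_k(x)=p(x)s(x+kd)-p'(x),\qquad 0\le x\le2d,
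\]
are therefore monotone in the same direction. Note that a function of period $d$ that is monotone on $[0,2d]$ is almost everywhere constant.

Suppose first that $s$ has a finite limit $s_\infty$. Then $y_k\to s_\infty p-p'$, so $s_\infty p-p'$ is constant. Every nonconstant solution of this differential equation is unbounded on $\R$. Hence $p$ is constant.

Otherwise $s$ increases to $+\infty$, because $f$ is integrable. If $\liminf_k s((k+2)d)/s(kd)>1$, then $s$ grows at least exponentially. So does its integral $\log(1/f)$, which contradicts \eqref{eq:growth}. Hence $s((k+2)d)/s(kd)\to1$ along a subsequence. Along it, $y_k/s(kd)\to p$ almost everywhere on $[0,2d]$. Again $p$ is constant.
\end{pf}

We use the lemma by searching for an approximate solution of $LJ=0$ that is monotone near $1$. For $m=1,\dots,n$ let $C_{n,m}$ be the set of $J\in\cH_n$ such that
\[
\ip{J}{J_0}=1,\qquad\|J\|\le m,\qquad\|\hat LJ\|\le n^{-1/5},\qquad J\text{ is monotone on }\left(\frac{\lceil n-n/m\rceil}{n},1\right).
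\]
This is a union of two compact convex sets, one for each direction of monotonicity. Let $\hat m$ be the smallest $m$ for which it is nonempty. Let $\hat J$ be an element of $C_{n,\hat m}$ of minimal norm, with preference for the nondecreasing one if there are two. If all the sets are empty, put $\hat J=0$. Finding $\hat J$ requires at most $2n$ convex programs. Minimizing the norm is analogous to the minimum Fisher information estimate of \citet{huber}.

\begin{thm}\label{thm:tail}
\begin{enumerate}
\item[(a)] For every $D$, and in particular for any single $d>0$, the test with these scores is a $D$-test of exact size $\alpha$ that is efficient at every density with a regular upper tail.
\item[(b)] Condition \eqref{eq:growth} is sharp. If $D$ is commensurable and $\gamma>0$, there are two positive log-concave densities in $\cF$ with $x^{-1}\log\log(1/f(x))\to\gamma$ such that no $D$-test is efficient at both.
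\end{enumerate}
\end{thm}
\begin{pf}
(a) Put $J^*=J_f/\ip{J_f}{J_0}$, where the denominator is positive by \eqref{eq:parts}. By Lemma \ref{lem:T}, it suffices to prove that $\hat J\to J^*$ in probability under $H_0$. By Lemma \ref{lem:L}, every subsequence has a further subsequence along which $n^{1/5}\|\hat L-L\|\to0$ almost surely. We fix a realization with this property and show that $\hat J\to J^*$ along that subsequence.

The functions $J_n^*=A_nJ^*/\ip{A_nJ^*}{J_0}$ converge to $J^*$. Since $\hat LA_nJ^*=(\hat L-L)J^*$, we have $\|\hat LJ_n^*\|=o(n^{-1/5})$. Averaging over cells preserves monotonicity. So for each fixed $m$,
\begin{equation}\label{eq:feas}
\|J^*\|<m\ \text{ and }\ J^*\text{ monotone on }(1-1/m,1)\quad\Longrightarrow\quad J_n^*\in C_{n,m}\text{ for large }n.
\end{equation}
The hypothesis of \eqref{eq:feas} holds for some $m$. Hence $\hat m$ is eventually defined and bounded.

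Any subsequence now has a further one along which $\hat m$ equals a constant $m$, the direction of monotonicity is constant, and $\hat J$ converges weakly to some $J$. Then $\ip{J}{J_0}=1$ and $\|J\|\le m$. Also
\[
\|L\hat J\|\le n^{-1/5}+m\|\hat L-L\|\to0,
\]
so $LJ=0$ and $J\in V_f$. For $t>1-1/m$, the functions that are monotone on $(t,1)$ in the given direction form a closed convex set, which is weakly closed. Thus $J$ is monotone on $(1-1/m,1)$, and Lemma \ref{lem:rigid} gives $J=J^*$.

It remains to control the norm. If $\|J^*\|=m$, then $\|\hat J\|\le\|J^*\|$. If $\|J^*\|<m$, then \eqref{eq:feas} applies to this $m$, and eventually $\|\hat J\|\le\|J_n^*\|$. In both cases $\limsup\|\hat J\|\le\|J^*\|$. Together with weak convergence, this gives convergence in norm.

(b) Let $f(x)$ be proportional to $\exp(-\cosh\gamma x)$, so that $s=-f'/f=\gamma\sinh\gamma x$. Let $p(x)=(1+\varepsilon\cos(2\pi x/\delta))^{-1}$. For small $\varepsilon>0$,
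\[
(ps-p')'\ge(\gamma^2p-\gamma|p'|-|p''|)\cosh\gamma x>0.
\]
So $J_{f,p}$ is increasing, and the twin $f_p\ne f$ is log-concave. Both densities have the stated tail, because $\psi(x)-x$ and $\log p$ are bounded. Now apply Theorem \ref{thm:irr}(a).
\end{pf}

Reflecting the data gives the corresponding test for a regular lower tail. Since $J_0$ is monotone, Lemma \ref{lem:rigid} also shows that the logistic densities are the only ones with a regular upper tail at which the projected Mann-Kendall test gives no strict gain.

\section{Choice of the level of relevant difference}

\subsection{Small values of $d$}
In this section $D=\{d\}$ and $K=J_0$. This covers every commensurable set, since its space $V_f$ is that of the single level $\delta$. We write $\Pi_{f,d}$ for the projection and $e_d(f)$ for the efficacy of the projected test.

\begin{prop}\label{prop:small}
For every $f\in\cF$, we have $e_d(f)\to I(f)^{1/2}$ as $d\downarrow0$.
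\end{prop}
\begin{pf}
Let $d_m\to0$. Passing to a subsequence, we may assume that $J_m=\Pi_{f,d_m}J_0$ converges weakly to some $J$. By \eqref{eq:h}, $h_{J_m}\to h_J$ uniformly. So $(h_{J_m}\circ F)/f$ converges to $(h_J\circ F)/f$ locally uniformly on $(x_-,x_+)$. The $m$th function has period $d_m$, so the limit is constant and $J$ is a multiple of $J_f$. The multiple is fixed by $\ip{J}{J_f}=\lim\ip{J_m}{J_f}=\ip{J_0}{J_f}$. Hence
\[
\|J_m\|^2=\ip{J_m}{J_0}\to\ip{J}{J_0}=\ip{J_0}{J_f}^2/I(f),
\]
and the result follows from Theorem \ref{thm:dom}(a).
\end{pf}

There is thus a discontinuity at zero. With $d=0$ the Mann-Kendall test admits no uniform improvement. With a small positive $d$ it admits one that is almost efficient.

\subsection{Normal errors}
For normal errors, $d$ need not be small.

\begin{prop}\label{prop:normal}
Let $f$ be normal with standard deviation $\sigma$. Put $\omega=2\pi\sigma/d$ and $\zeta=2\sum_{k\ge1}e^{-k^2\omega^2/2}$. If $\zeta<1$, then
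\[
\frac{e_d(f)^2}{I(f)}\ge\left(1+\frac{\zeta}{\omega^2(1-\zeta)}\right)^{-1}.
\]
\end{prop}
\begin{pf}
We may take $f$ standard normal. Let $M$ denote the mean over a period, and put
\[
\vartheta_\tau(x)=1+2\sum_{k\ge1}e^{-\tau k^2\omega^2/2}\cos k\omega x.
\]
By Poisson summation, the $N(0,\tau)$ expectation of a function $y$ of period $d$ is $M(y\vartheta_\tau)$. Integration by parts gives, for $p\in\cA_D$,
\[
\|J_{f,p}\|^2=\int(xp-p')^2f=M\left((p^2+p'^2)\vartheta_1\right),\qquad
\ip{J_0}{J_{f,p}}=\sqrt{12}\int pf^2=\sqrt{3/\pi}\,M(p\vartheta_{1/2}).
\]
Let $\rho$ be the periodic primitive of $\vartheta_{1/2}-\vartheta_1$ with mean zero. Parseval's identity gives $M(\rho^2)\le\zeta/\omega^2$, and we have $\vartheta_1\ge1-\zeta$. By the Cauchy-Schwarz inequality,
\[
M(p\vartheta_{1/2})^2=\left(M(p\vartheta_1)-M(p'\rho)\right)^2\le\|J_{f,p}\|^2\left(1+M(\rho^2/\vartheta_1)\right).
\]
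Taking the supremum over $p$ yields
\[
\|\Pi_{f,d}J_0\|^2\le\frac3\pi\left(1+\frac{\zeta}{\omega^2(1-\zeta)}\right).
\]
Finally, $\ip{J_0}{J_f}^2=3/\pi$ and $I(f)=1$.
\end{pf}

Table \ref{T2} compares the tests. The row for the extended test is calculated from the curve in Figure 1 of \citet{ncj}.

\begin{table}[h]
\caption{Pitman efficiency relative to least squares for normal errors.}\label{T2}
\centering
\begin{tabular}{lcc}
\hline
Test&$d=1.34\sigma$&$d=2\sigma$\\
\hline
Classical Mann-Kendall&0.955&0.955\\
Extended Mann-Kendall&0.997&0.947\\
Projected Mann-Kendall (Theorem \ref{thm:dom})&$>0.999998$&$>0.9985$\\
Test of Theorem \ref{thm:tail}&1&1\\
\hline
\end{tabular}
\end{table}

The guarantees of the last two tests cannot in general be combined. Let $f$ be standard normal and $d=2$. By Theorem \ref{thm:irr}(a), a $D$-test that is efficient at $f$ has efficacy $\ip{J_f}{J_{f,p}}=\int pf$ at the twin $f_p$. The classical Mann-Kendall test has efficacy $\sqrt{12}\int pf^2$ there. Since
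\[
\sum_{k\in\mathbb Z}f(2k)<0.51<0.57<\sqrt{12}\sum_{k\in\mathbb Z}f(2k)^2,
\]
the classical test is the better one when $p$ is concentrated near the even integers.

\section{Discussion}
Partial ties were introduced to discard differences that are not meaningful. We have shown that in large samples they retain the ranks and add information on the error density. That information is the space $V_f$, which determines the optimal scores up to a periodic function. It suffices to improve uniformly on the Mann-Kendall test. Under a condition on one tail, or with a second and incommensurable level, it suffices to match the Neyman-Pearson test. For such errors the $LRD$ can be chosen on subject-matter grounds at no asymptotic cost in local power.

The size of our tests is exact, but the statements on power are asymptotic, local in the trend and pointwise in $f$. We have not studied power in finite samples or the practical choice of $\kappa_n$. The test of Theorem \ref{thm:tail} relies on the tail and may need very large samples. Likewise, a finite sample cannot distinguish an irrational ratio from a sufficiently close rational one. Proposition \ref{prop:small} is the practical counterpart of Theorem \ref{thm:irr}: levels with a small common divisor give almost full efficiency.

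Errors with infinite Fisher information, such as uniform errors, fall outside our model, as do serially dependent errors. These cases, and the rate at which the limiting power is approached, remain open.

\begin{thebibliography}{99}
\bibitem[Behnen et al.(1983)]{bnr} Behnen, K., G. Neuhaus and F. Ruymgaart (1983). Two sample rank estimators of optimal nonparametric score-functions and corresponding adaptive rank statistics. \textit{Annals of Statistics} 11, 1175--1189.
\bibitem[Beran(1974)]{beran} Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. \textit{Annals of Statistics} 2, 63--74.
\bibitem[Buyse(2010)]{buyse} Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. \textit{Statistics in Medicine} 29, 3245--3257.
\bibitem[Chernoff and Savage(1958)]{cs} Chernoff, H. and I. R. Savage (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \textit{Annals of Mathematical Statistics} 29, 972--994.
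\bibitem[De Backer et al.(2026)]{debacker} De Backer, M., J. Verbeeck, V. Lanius, M. Vandemeulebroecke, S. Evans, T. Hamasaki, M. Buyse and F. E. Harrell Jr (2026). Navigating the landscape of hierarchical multi-component strategies: GPC, DOOR, and MOST. arXiv:2604.12662.
\bibitem[Engl et al.(1996)]{engl} Engl, H. W., M. Hanke and A. Neubauer (1996). \textit{Regularization of Inverse Problems}. Kluwer.
\bibitem[Eplett(1982)]{eplett} Eplett, W. J. R. (1982). Rank tests generated by continuous piecewise linear functions. \textit{Annals of Statistics} 10, 569--574.
\bibitem[H\'ajek(1962)]{hajek} H\'ajek, J. (1962). Asymptotically most powerful rank-order tests. \textit{Annals of Mathematical Statistics} 33, 1124--1147.
\bibitem[H\'ajek et al.(1999)]{hss} H\'ajek, J., Z. \v{S}id\'ak and P. K. Sen (1999). \textit{Theory of Rank Tests}, 2nd ed. Academic Press.
\bibitem[Hoeffding(1952)]{hoeffding} Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \textit{Annals of Mathematical Statistics} 23, 169--192.
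\bibitem[Huber(1974)]{huber} Huber, P. J. (1974). Fisher information and spline interpolation. \textit{Annals of Statistics} 2, 1029--1033.
\bibitem[Janson(2011)]{janson} Janson, S. (2011). Limits of interval orders and semiorders. arXiv:1104.1264.
\bibitem[Kuczma(1968)]{kuczma} Kuczma, M. (1968). \textit{Functional Equations in a Single Variable}. PWN.
\bibitem[Luce(1956)]{luce} Luce, R. D. (1956). Semiorders and a theory of utility discrimination. \textit{Econometrica} 24, 178--191.
\bibitem[Luce and Edwards(1958)]{le} Luce, R. D. and W. Edwards (1958). The derivation of subjective scales from just noticeable differences. \textit{Psychological Review} 65, 222--237.
\bibitem[Mann(1945)]{mann} Mann, H. B. (1945). Nonparametric tests against trend. \textit{Econometrica} 13, 245--259.
\bibitem[Nikolakopoulos et al.(2023)]{ncj} Nikolakopoulos, S., E. Cator and M. P. Janssen (2023). Extending the Mann-Kendall test to allow for measurement uncertainty. \textit{Statistics}, doi:10.1080/02331888.2023.2214942. arXiv:2103.13248.
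\bibitem[Stein(1956)]{stein} Stein, C. (1956). Efficient nonparametric testing and estimation. \textit{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability} 1, 187--195.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.
\bibitem[van Eeden(1970)]{eeden} van Eeden, C. (1970). Efficiency-robust estimation of location. \textit{Annals of Mathematical Statistics} 41, 172--181.
\end{thebibliography}

\end{document}
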